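# Lower bounds for dichotomous search on parallel lines with search and travel costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $k$ parallel lines of length $n$ contains one object, and the locations are independent and uniform. A single searcher pays $1$ per unit of distance and $c$ per query. A query reveals on which side of the searcher the object of one chosen line lies. For $k=1$, Hassin and Hotovely showed that the optimal expected cost is asymptotically that of walking straight to the object. We prove that, for fixed $c$, a straight walk to the farthest object gives the asymptotic cost if and only if $k=o(\sqrt n)$. With more lines the cost rises by whole multiples of $n$: if $k=n^\alpha$, $0<\alpha<1$, and $\alpha/(1-\alpha)$ is not an integer, it is asymptotic to $\lceil\alpha/(1-\alpha)\rceil n$. For all $n$, $k$ and $c$, we prove that a fixed-ratio policy, completed by binary search, is optimal up to an additive $O(n+ck)$. The lower bounds hold for all adaptive policies.

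**Keywords:** Dichotomous search, travel costs, lower bounds

## 1. Introduction

Several communication lines share a trench, and each has failed at one unknown point. A technician can stop anywhere along the trench, connect to one line, and learn whether its fault is ahead or behind. Every test must be paid for separately, but the walking serves all the lines at once. If he tests every line at short intervals, he can finish in one walk. If he tests less often, he will pass some faults and have to return. We ask how many times he should walk the trench, and what the least expected cost is.

Formally, divide $(0,n]$ into *cells* $1,\ldots,n$, cell $t$ being $(t-1,t]$. The object of line $i$ is in cell $X_i$, where $X_1,\ldots,X_k$ are independent and uniform. The searcher starts at $0$ and stops at integer points. A query on line $i$, made while standing at $y$, tells whether $X_i\leqslant y$. We take the travel cost $c_T$ per unit distance as the unit of cost, so that a query costs $c=c_Q/c_T>0$. Let $F(n,k)$ be the least expected cost of determining all the $X_i$.

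The case $k=1$ is the problem of Hassin and Hotovely (1992). They bound the cost from below by the sum of two separate minima, about $n/2$ for travel and $c\log n$ for queries. They show that many policies attain this sum asymptotically, so that travel and queries do not conflict to first order. They also study fixed-ratio policies, and find that the preferred ratio tends to zero as $n$ grows. We determine how far these conclusions extend when lines are added. Our contribution concerns growing $k$, and we claim nothing new for a single line.

Section 2 treats *fixed-pass policies*, which walk the whole interval $r$ times. Section 3 treats *fixed-ratio policies*. Section 4 lists values of the constants. The two lower bounds are proved in the Appendix.

The main results are as follows. For fixed $c$ and a fixed integer $r\geqslant1$,

$$F(n,k)\sim rn\qquad\text{if }\ k/n^{(r-1)/r}\to\infty\ \text{ and }\ k/n^{r/(r+1)}\to0 .$$

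Thus, once $k/\sqrt n\to\infty$, no policy costs asymptotically less than two full walks. In the upper part of each of these ranges we also find the second term with its exact constant. For arbitrary $n\geqslant 2$, $k$ and $c$, with $m=\min\{k,n\}$ and $H$ the binary entropy,

$$F(n,k)=\min_{0<q<1}\frac{ck+qn}{H(q)}\,\log m+ck\log\frac nm+O(n+ck),$$

where the implied constant is at most $10$. It follows that, for fixed $c$, a ratio independent of $n$ is asymptotically optimal when $k$ is proportional to $n$. It also follows that the largest factor by which $F(n,k)$ exceeds $n+ck\log n$ is asymptotic to $\log n/\log\log n$.

The closest earlier work concerns one search at a time. Murakami (1976) treats the minimax cost. Hu and Wachs (1987) characterize optimal search trees on a tape, and Hornick et al. (1990) give matching bounds for tape search. Lipor et al. (2017) analyze fixed ratios under the name of quantile search, and Kearns, Jedynak and Lipor (2023) optimize the ratios over a finite horizon. Bender et al. (2014) bound the block transfers needed for a batch of searches, but their batch is sorted, whereas the order of our objects is unknown. Wang (2026) bounds head movement in sorting, with free comparisons and a given number of rounds. Advancing many binary searches in common sweeps is a folklore programming technique. We know of no earlier lower bound for the present problem beyond adding the separate minima.

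We borrow three ideas. The equation for the best ratio is Shannon's (1948) capacity equation for letters of unequal cost. It governs search with direction-dependent query costs, as in Cameron and Narayanamurthy (1964) and Murakami (1971). Counting search paths with a limited number of answers of one kind is familiar from Bentley and Brown (1982). Matching random points to a uniform measure scale by scale goes back to Ajtai, Komlós and Tusnády (1984). The new step is to charge the shared walk to the individual lines, although a policy may use what it learns on one line to steer its search on the others.

**Definition 1.1.** A *policy* chooses the line and the point of the next query as a function of all previous answers. It is *asymptotically optimal* if the ratio of its expected cost to $F(n,k)$ tends to $1$.

Randomization cannot lower an expected cost, and a query whose answer is already known can be omitted. Also, $F(n,k)$ is nondecreasing in $k$, since a searcher can simulate additional lines.

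**Definition 1.2.** Let $y_1,y_2,\ldots$ be the query points on line $i$, and let $y_0=0$. The $j$-th query is an *overshoot* if cell $X_i$ lies between $y_{j-1}$ and $y_j$. The *word* of the line has one letter per query: $1$ for an overshoot and $0$ otherwise.

We write $|u|$ for the length of a word and $\|u\|$ for its number of ones. We denote by $Q_i$ the number of queries on line $i$, and by $N(x)$ the number of times the searcher traverses cell $x$. The cost of a search is

$$c\sum_iQ_i+\sum_xN(x).$$

Throughout, $\tau=n/k$, $a^+=\max\{a,0\}$, and $\log$ has base $2$.

## 2. Fixed-pass policies

In this section $c$ and $r\geqslant1$ are fixed, $n$ is large, and implied constants depend only on $c$ and $r$. Define

$$\Lambda=\bigl(2(r+1)!\,c^r n\bigr)^{1/(r+1)},\qquad V=\frac{r+1}{r+2}\,\Lambda. \tag{2.1}$$

A *label* is a vector $(j_1,\ldots,j_r;\delta)$ of integers with $j_s\geqslant1$ and $\delta\geqslant0$. Its *value* is $c(j_1+\cdots+j_r)+2\delta$. This is the cost of making $j_s$ queries in pass $s$ and then walking $\delta$ cells back and forth. Let $S(\lambda)$ be the sum of $(\lambda-\text{value})^+$ over all labels.

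**Lemma 2.1.** *We have $S(\Lambda)=n(\Lambda-V)+O(n)$. The $n$ smallest values are at most $\Lambda+O(1)$, and their mean is $V+O(1)$.*

**Proof.** The labels of value at most $\lambda$ are lattice points in a simplex of dimension $r+1$. Comparing with its volume, their number is

$$C(\lambda)=\frac{\lambda^{r+1}}{2(r+1)!\,c^r}+O(\lambda^r+1).$$

The main term equals $n$ at $\lambda=\Lambda$. Hence the $n$-th smallest value is $\lambda^*=\Lambda+O(1)$, and

$$S(\Lambda)=\int_0^\Lambda C(\lambda)\,d\lambda=\frac{n\Lambda}{r+2}+O(n).$$

The mean of the $n$ smallest values is $\lambda^*-S(\lambda^*)/n$, and $S(\lambda^*)=S(\Lambda)+O(n)$. □

The *$r$-pass policy* gives the $n$ labels of smallest value to the $n$ cells. The labels are ordered by $j_1$ from left to right, those with equal $j_1$ by $j_2$ from right to left, and so on alternately, with $\delta$ as the last coordinate. An *$s$-group* consists of the cells that share $j_1,\ldots,j_s$. The whole interval is the $0$-group.

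The searcher walks from end to end $r$ times. In pass $s$, on leaving an $s$-group, he queries every line whose object belongs to the enclosing $(s-1)$-group and has not yet been placed in an $s$-group.

In pass $r$, on leaving the $r$-group of an object, he also makes an excursion for that object. He goes back in steps of $\lceil\sqrt\Lambda\rceil$, staying within the group and querying at each step, until the object is passed. He then finds it by binary search and returns.

**Theorem 2.2.** *For every $k$, the expected cost of the $r$-pass policy is at most $rn+k\bigl(V+O(\sqrt\Lambda)\bigr)$.*

**Proof.** The passes cost $rn$. Suppose an object has label $(j_1,\ldots,j_r;\delta)$. Its line is queried at most $j_s$ times in pass $s$. The labels of an $r$-group have last coordinates $0,1,2,\ldots$, starting where pass $r$ leaves the group. Thus $\delta$ cells separate the object from the start of its excursion. Since $\delta=O(\Lambda)$, the excursion costs $2\delta+O(\sqrt\Lambda)$. Now average over the labels and use Lemma 2.1. □

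The matching lower bound is proved in the Appendix.

**Theorem 2.3.** *If $k\Lambda\leqslant n$, then for every $A\geqslant1$,*

$$F(n,k)\geqslant rn+kV-O\!\left(k+\frac{k^2\Lambda^2}{n}+ne^{-A}+A^{r+1}\tau^r\right).$$

**Corollary 2.4.** (a) *If $k/n^{(r-1)/r}\to\infty$ and $k/n^{r/(r+1)}\to0$, then $F(n,k)\sim rn$, and the $r$-pass policy is asymptotically optimal.*

(b) *If $k\geqslant\varepsilon n^{r/(r+1)}$ for a fixed $\varepsilon>0$, then $\liminf F(n,k)/n>r$.*

**Proof.** In (a), $\tau^r=o(n)$ and $k\Lambda=o(n)$. Apply Theorems 2.2 and 2.3, with $A$ tending to infinity slowly enough.

For (b), take $k'=\lfloor\theta n/\Lambda\rfloor$, where the constant $\theta>0$ is small enough that $k'\leqslant k$. Theorem 2.3 with $A=\ln n$ gives

$$\frac{F(n,k)}n\geqslant\frac{F(n,k')}n\geqslant r+\frac{r+1}{r+2}\theta-O(\theta^2)-o(1).$$

For small $\theta$, the right-hand side has a limit greater than $r$. □

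For $k=n^{\alpha+o(1)}$, part (a) applies whenever $r-1<\alpha/(1-\alpha)<r$. This gives the formula in the abstract.

**Corollary 2.5.** *$F(n,k)\sim E\max_iX_i$ if and only if $k=o(\sqrt n)$.*

**Proof.** The searcher must reach the point $\max_iX_i-1$. On the other hand, the one-pass policy may stop after the group of the last object, so

$$F(n,k)\leqslant E\max_iX_i+O(k\sqrt n). \tag{2.2}$$

Since $E\max_iX_i\geqslant n/2$, the condition is sufficient. It is necessary by Corollary 2.4(b) with $r=1$, applied along a subsequence. □

We turn to the second term. Let $\alpha_r=(r^2+r-1)/(r+1)^2$.

**Theorem 2.6.** *Let $k=n^{\alpha+o(1)}$, where $(r-1)/r<\alpha<r/(r+1)$.*

(a) *If $\alpha>\alpha_r$, then $F(n,k)=rn+(1+o(1))kV$.*

(b) *If $\alpha<\alpha_r$ and $r$ is odd, then $F(n,k)=rn-n^{r(1-\alpha)+o(1)}$.*

**Proof.** We have $\tau^r=n^{r(1-\alpha)+o(1)}$ and $kV=n^{\alpha+1/(r+1)+o(1)}$, and these exponents agree at $\alpha=\alpha_r$. Theorems 2.2 and 2.3 with $A=\ln n$ therefore give (a) and the lower bound in (b).

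In (b) we have $k\Lambda=o(\tau^r)$, and it remains to save a constant multiple of $\tau^r$. For $r=1$ this follows from (2.2), because $E\max_iX_i\leqslant n-n/(k+1)+1$.

For odd $r\geqslant3$, let $y=\lfloor\varepsilon\tau^r\rfloor=o(n)$. Apply the $r$-pass policy to the first $n-y$ cells. Its first pass ends with queries at $n-y$, which identify the objects beyond that point. This stage has expected cost at most $r(n-y)+O(k\Lambda)$, and it ends at $n-y$ because $r$ is odd.

Next apply the $(r-1)$-pass policy to the last $y$ cells. They hold $y/\tau$ objects on average, so the expected cost is at most

$$(r-1)y+\frac y\tau\,O(y^{1/r})=(r-1)y+O(\varepsilon^{1/r})\,y.$$

For a small constant $\varepsilon$, the total is at most $rn-y/2+O(k\Lambda)$. □

Thus for odd $r$ the restriction in (a) is real: the second term changes sign at $\alpha_r$.

**Remark 2.7.** For $r=1$ we have $V=\frac43\sqrt{cn}$. This should not be compared with the term $\sqrt{cn}$ in equation (2.3) of Hassin and Hotovely (1992), whose derivation omits the walk from the object to the first query beyond it. Our proofs use none of their estimates.

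## 3. Fixed-ratio policies

We now allow arbitrary $n\geqslant2$, $k\geqslant1$ and $c>0$. The idea is that each line should pay $c$ for a query and an additional $\tau$ for an overshoot. If every line overshoots once more, the searcher needs one more pass, whose cost is $n=k\tau$.

Let $T=1+\tau/c$, and let $p\in(0,\frac12)$ be the unique solution of $p=(1-p)^T$. Define $\gamma$ by either of the equivalent equations

$$\gamma\log\frac1{1-p}=c,\qquad \gamma\log\frac1p=c+\tau. \tag{3.1}$$

For a word $u$, put

$$w(u)=p^{\|u\|}(1-p)^{|u|-\|u\|},\qquad b(u)=\log\frac1{w(u)}.$$

By (3.1),

$$c|u|+\tau\|u\|=\gamma\, b(u). \tag{3.2}$$

Finally, with $m=\min\{k,n\}$, let

$$M=\gamma\log m+c\log\frac nm.$$

**Lemma 3.1.** *We have $c\leqslant\gamma\leqslant c+\tau$ and*

$$\gamma=\min_{0<q<1}\frac{c+q\tau}{H(q)}.$$

*Moreover, $1/p\leqslant\max\{4,T\}$, and $\log(1/p)\sim\log T$ as $T\to\infty$.*

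**Proof.** The first claim follows from (3.1) and $p<\frac12$. By Gibbs' inequality,

$$H(q)\leqslant q\log\frac1p+(1-q)\log\frac1{1-p}=\frac{c+q\tau}\gamma,$$

with equality at $q=p$. Next, $T=\ln(1/p)/\ln(1/(1-p))$ gives

$$\frac{1-p}{p}\ln\frac1p\leqslant T\leqslant\frac1p\ln\frac1p.$$

The remaining claims follow, since $(1-p)\ln(1/p)>1$ for $p\leqslant\frac14$. □

The *fixed-ratio policy* uses one tree of real intervals for all the lines. Each interval has a marked end, and the root is $(0,n]$, marked at $0$. An interval of length at most $n/m$ is a leaf. Any other interval is split at the point $y$ that lies a fraction $p$ of its length from the marked end. The part next to the marked end is the *near* child, and the other part is the *far* child. Both children are marked at $y$.

A cell $t$ belongs to the interval $(a,a']$ if $a<t\leqslant a'$. A visit to a real point $y$ is carried out at $\lfloor y\rfloor$. A walk across an interval then traverses exactly the cells that belong to it, and a query at $y$ still tells whether $X_i\leqslant y$.

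Two procedures act on an interval, both starting at its marked end. CROSS finishes at the opposite end, and RETURN finishes at the marked end. If the interval is not a leaf, both begin by walking to $y$ and querying the lines whose objects are in the interval. They continue as follows:

- CROSS applies RETURN to the near child and then CROSS to the far child.
- RETURN applies RETURN to the far child and then CROSS to the near child.

In a leaf, the searcher finds each of its objects by binary search, coming back to the marked end each time. CROSS then walks to the opposite end. The policy applies CROSS to the root.

**Theorem 3.2.** *The expected cost of the fixed-ratio policy is at most $kM+5n+2ck$.*

**Proof.** Let $u(x)$ encode the path to the leaf of cell $x$, with $1$ for a near child and $0$ for a far child. That leaf has length $nw(u(x))$, which exceeds $pn/m$. By (3.1) and (3.2),

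$$c|u(x)|+\tau\|u(x)\|\leqslant\gamma\log m+c+\tau. \tag{3.3}$$

The walk made at an internal node covers only its near child. Apart from the binary searches, cell $x$ is therefore traversed at most $\|u(x)\|+1$ times, and line $i$ is queried at most $|u(X_i)|$ times. The expected cost of this part is at most

$$n+\frac kn\sum_x\bigl(c|u(x)|+\tau\|u(x)\|\bigr)\leqslant k\gamma\log m+2n+ck.$$

A leaf has $s\leqslant\lceil n/m\rceil$ cells. Binary search from one of its ends takes at most $\log(n/m)+1$ queries. If each step is the integer part of half the remaining length, the search walks at most $s-1\leqslant\tau$. Including the walks back, the binary searches cost at most $ck(\log(n/m)+1)+2n$. Adding the two parts gives the claim. □

No policy can improve on this by more than a bounded number of passes and a bounded number of queries per line. The proof is in the Appendix.

**Theorem 3.3.** *For all $n\geqslant2$, $k\geqslant1$ and $c>0$,*

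$$F(n,k)\geqslant kM-10(n+ck).$$

Theorems 3.2 and 3.3, with Lemma 3.1, give the general formula of the Introduction.

**Corollary 3.4.** *Fix $c$. If $k\geqslant n^{1-o(1)}$, then $F(n,k)\sim kM$, and the fixed-ratio policy is asymptotically optimal. In particular, if $k/n\to\theta\in(0,\infty)$, then*

$$F(n,k)\sim n\log n\cdot\min_{0<q<1}\frac{c\theta+q}{H(q)}.$$

**Proof.** Since $\gamma\geqslant c$, we have $kM\geqslant ck\log n$. Since $T=n^{o(1)}$, (3.1) and Lemma 3.1 also give

$$\frac{kM}n\geqslant\frac{\log m}{\log(1/p)}\to\infty .$$

Hence $n+ck=o(kM)$. □

The next corollary measures the largest possible conflict between travel and queries.

**Corollary 3.5.** *For fixed $c$,*

$$\sup_{k\geqslant1}\frac{F(n,k)}{n+ck\log n}\sim\frac{\log n}{\log\log n}.$$

**Proof.** Put $L=n+ck\log n$. Take $q=1/\log n$ in Lemma 3.1. Since $H(q)\geqslant q\log(1/q)$, we get $k\gamma\leqslant L/\log\log n$. By Theorem 3.2,

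$$F(n,k)\leqslant L\left(\frac{\log n}{\log\log n}+6\right).$$

Conversely, let $k=\lceil n/(\log n\log\log n)\rceil$. Then $L\sim n$ and $\log m\sim\log n$. Also $k\gamma=(n+ck)/\log(1/p)\sim n/\log\log n$. Theorem 3.3 completes the proof. □

**Remark 3.6.** For fixed $c$ and $k=n^{\alpha+o(1)}$ with $0<\alpha<1$, Lemma 3.1 gives $kM\sim n\alpha/(1-\alpha)$. When $\alpha/(1-\alpha)$ is not an integer, Corollary 2.4 shows that the true coefficient is its ceiling. An error of order $n$ between $F(n,k)$ and $kM$ therefore does occur.

## 4. Numerical values

Table 1 lists the first four ranges of Section 2. In each range the cost is asymptotic to $rn$. Above $\alpha_r$, the second term is $k$ times the last column.

**Table 1.** Fixed $c$ and $k=n^{\alpha+o(1)}$

| $r$ | Range of $\alpha$ | $\alpha_r$ | $V$ |
|---|---|---|---|
| 1 | $(0,1/2)$ | $1/4$ | $1.333\,(cn)^{1/2}$ |
| 2 | $(1/2,2/3)$ | $5/9$ | $1.717\,(c^2n)^{1/3}$ |
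| 3 | $(2/3,3/4)$ | $11/16$ | $2.106\,(c^3n)^{1/4}$ |
| 4 | $(3/4,4/5)$ | $19/25$ | $2.494\,(c^4n)^{1/5}$ |

Table 2 gives the ratio $p$ of Section 3 and the resulting cost per line and per bit, in units of $c$. The last row is the corresponding cost for the ratio $\frac12$.

**Table 2.** The best fixed ratio

| $n/(ck)$ | 1 | 2 | 4 | 9 | 99 |
|---|---|---|---|---|---|
| $p$ | 0.382 | 0.318 | 0.245 | 0.165 | 0.033 |
| $\gamma/c$ | 1.44 | 1.81 | 2.46 | 3.85 | 20.4 |
| $1+\tau/(2c)$ | 1.5 | 2 | 3 | 5.5 | 50.5 |

Two questions are not settled here. When $k$ is of exact order $n^{r/(r+1)}$, we obtain only

$$r<\liminf F(n,k)/n\leqslant\limsup F(n,k)/n\leqslant r+1,$$

from Corollary 2.4(b) and the $(r+1)$-pass policy. Within the ranges of Theorem 2.6, we have not determined the second term at $\alpha=\alpha_r$, or for even $r$ and $\alpha<\alpha_r$.

## Appendix

Fix a deterministic policy that makes no query whose answer is known. On each line, the last query point is then an end of the interval known to contain the object, and the next query point is inside that interval.

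**Lemma A.1.** *Fix $X_j$ for all $j\neq i$. Any prefix of the word of line $i$ determines whether that line is queried again. If it is, the prefix determines the next query point on it. Otherwise it determines $X_i$.*

**Proof.** Simulate the policy. The answers on the other lines are known. On line $i$, the previous query point, the current query point and the current letter together give the answer. □

**Proof of Theorem 2.3.** Let $g=\lceil A\tau\rceil$, so that $\Lambda\leqslant g\leqslant2A\tau$. Call the direction to the right *forward* if $r$ is odd, and the direction to the left *forward* if $r$ is even.

For a given line $i$, let $z_1,z_2,\ldots$ be the points of its overshoots, and let $z_0=0$. These points lie alternately on the two sides of cell $X_i$, and the intervals between $z_{s-1}$ and $z_s$ are nested. The point $z_r$, if it exists, is on the forward side. Let $\delta_s$ be the number of cells strictly between cell $X_i$ and $z_s$.

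Call the line *regular* if it has at least $r$ overshoots and either $r=1$ or $\delta_{r-1}\geqslant g$. Let $J$ be the number of irregular lines.

(i) *Cells traversed fewer than $r$ times.* For a regular line, every cell between $z_{r-1}$ and $z_r$ is traversed in each of the $r$ journeys from $z_{s-1}$ to $z_s$. Hence $N(x)\geqslant r$ for $x=X_i$ and for every cell at most $g$ behind it.

Let $U$ count the cells $x$ for which no object, on any line, lies in the $g$ cells that start at $x$ and run forward. At most $g$ of these runs extend past the end of the interval. Each of the others is empty with probability $(1-g/n)^k\leqslant e^{-A}$. Therefore

$$\#\{x:N(x)<r\}\leqslant U+gJ,\qquad EU\leqslant g+ne^{-A}. \tag{A.1}$$

(ii) *Cells traversed more than $r$ times.* If a regular line has $\delta_r>0$, it must later be queried at the forward boundary of cell $X_i$. The $\delta_r$ cells just ahead of $X_i$ are thus traversed at least $r+1$ times. Let $\eta_i=\min\{\delta_r,\lfloor\Lambda\rfloor\}$. Let $P$ be the union, over the regular lines, of the $\eta_i$ cells just ahead of $X_i$.

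Let $Z$ be the set of cells for which $N(x)-r$ is odd. The cells to the left of the searcher's final position are traversed an odd number of times, and all others an even number of times. So $Z$ is an interval, possibly empty, at the forward end of $(0,n]$.

On $P\setminus Z$ we have $N\geqslant r+2$. On $Z$ we have either $N\geqslant r+1$ or $N<r$. Together with (A.1), this yields

$$\sum_xN(x)\geqslant rn+2|P|+|Z|-2|P\cap Z|-(r+1)(U+gJ). \tag{A.2}$$

Let $Y$ be the number of objects in the $\lceil3k\Lambda\rceil$ cells nearest the forward end. If $|Z|\geqslant2k\Lambda$, then $|Z|\geqslant2|P|$. Otherwise only these $Y$ objects can contribute to $P\cap Z$. In both cases,

$$|Z|-2|P\cap Z|\geqslant-2\Lambda Y.$$

Let $Y'$ be the number of pairs $i<j$ with $|X_i-X_j|\leqslant\Lambda$. Subtracting pairwise overlaps gives $|P|\geqslant\sum\eta_i-\Lambda Y'$, where the sum is over the regular lines. Both $EY$ and $EY'$ are $O(k^2\Lambda/n)$.

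Define

$$\psi_i=\begin{cases}cQ_i+2\eta_i&\text{if line $i$ is regular,}\\ cQ_i-(r+1)g&\text{otherwise.}\end{cases}$$

By (A.1) and (A.2), the expected cost of the policy is at least

$$rn+\sum_iE\psi_i-O\!\left(g+ne^{-A}+\frac{k^2\Lambda^2}n\right). \tag{A.3}$$

(iii) *The charge to one line.* Fix $X_j$ for $j\neq i$. We bound the sum of $(\Lambda-\psi_i)^+$ over the $n$ possible cells $X_i$.

Suppose a cell makes the line regular. Give it the label $(j_1,\ldots,j_r;\delta_r)$, where $j_s$ counts the queries after overshoot $s-1$, up to and including overshoot $s$. By Lemma A.1 the label determines $z_r$, and hence the cell. Distinct cells therefore have distinct labels.

If $\delta_r\geqslant\lfloor\Lambda\rfloor$, then $\psi_i\geqslant2\lfloor\Lambda\rfloor\geqslant\Lambda$. Otherwise $\psi_i$ is at least the value of the label. These cells thus contribute at most $S(\Lambda)$ in total.

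Suppose a cell makes the line irregular. It contributes at most $\Lambda+(r+1)g=O(g)$, and it contributes nothing unless

$$Q_i<v:=\bigl(\Lambda+(r+1)g\bigr)/c=O(g).$$

The contributing cells are of two kinds.

- If there are fewer than $r$ overshoots, the cell is determined by a word of length less than $v$ with fewer than $r$ ones. There are $O(g^r)$ such words.
- Otherwise $r\geqslant2$ and $\delta_{r-1}<g$. The cell is then determined by $(j_1,\ldots,j_{r-1};\delta_{r-1})$, for which there are at most $v^{r-1}g=O(g^r)$ choices.

By Lemma 2.1, it follows that

$$E\psi_i\geqslant\Lambda-\frac{S(\Lambda)+O(g^{r+1})}n=V-O\!\left(1+\frac{g^{r+1}}n\right).$$

Substitute this in (A.3). Both $g$ and $kg^{r+1}/n$ are $O(A^{r+1}\tau^r)$, which proves the theorem. □

We now use the notation of Section 3.

**Lemma A.2.** *For every real $z$, at most $2^z/p$ words $u$ satisfy $b(u)\leqslant z$.*

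**Proof.** We may assume $z\geqslant0$. These words are the internal nodes of a finite binary tree, which has one more leaf than internal nodes. The weights $w$ of its leaves sum to $1$, and each is at least $p2^{-z}$. □

Let $h=\lceil n/k\rceil$. For $\ell\geqslant0$, divide the cells, starting from the left, into *windows of level $\ell$*. Each has $2^\ell h$ cells, except that the last may be shorter. Let $\ell(i,x)$ be the lowest level at which $X_i$ and $x$ share a window.

The next lemma gives every line an equal share of the trench, mostly close to its own object.

**Lemma A.3.** *There are numbers $\mu(i,x)\geqslant0$, depending on $X_1,\ldots,X_k$, such that*

$$\sum_i\mu(i,x)=1,\qquad\sum_x\mu(i,x)=\tau,\qquad E\sum_{i,x}\mu(i,x)\,\ell(i,x)\leqslant(1+\sqrt2)\,n .$$

**Proof.** Give each cell a supply of $1$ and each object a demand of $\tau$. For $\ell=0,1,\ldots$, match as much of the remaining supply and demand as possible inside each window of level $\ell$. Everything is matched once a single window covers all the cells. Let $\mu$ record the matched amounts.

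If a window $W$ contains $K_W$ objects, its unmet demand after its level is processed is $(\tau K_W-|W|)^+$. The variable $\tau K_W-|W|$ has mean $0$ and variance at most $\tau|W|$. The expected unmet demand is therefore at most $\frac12\sqrt{\tau|W|}$.

If level $\ell$ has more than one window, it has at most $2n/(2^\ell h)\leqslant2^{1-\ell}k$ of them. By the Cauchy–Schwarz inequality, the expected total demand left after that level is at most

$$\tfrac12\sqrt{\tau n\,2^{1-\ell}k}=2^{-(\ell+1)/2}\,n.$$

An amount with $\ell(i,x)=s$ remains unmatched after each of the levels $0,\ldots,s-1$. Summing the last bound over $\ell\geqslant0$ gives the claim. □

**Proof of Theorem 3.3.** A point is *interior* to a window if it separates two of its cells. Let $u_{i\ell}$ be the part of the word of line $i$ that precedes its first query interior to the level-$\ell$ window of $X_i$. Such a query must occur unless the window is a single cell, in which case we let $u_{i\ell}$ be the whole word. Each $u_{i\ell}$ is a prefix of $u_{i0}$. Put

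$$d_i=Q_i-|u_{i0}|,\qquad B_i=\min_{\ell\geqslant0}\bigl(b(u_{i\ell})+2\ell\bigr).$$

(i) *Dividing the cost among the lines.* Consider an overshoot recorded in $u_{i\ell}$. Its query point and the preceding one on line $i$ lie on opposite sides of cell $X_i$, and neither is interior to the window. Between these two queries the searcher traverses the whole window. Different overshoots of the line use disjoint periods of the walk. Thus, for all $i$ and $x$,

$$N(x)\geqslant\|u_{i,\ell(i,x)}\|,\qquad Q_i\geqslant d_i+|u_{i,\ell(i,x)}|.$$

Average the first inequality over $i$ with weights $\mu(i,x)$, and the second over $x$ with weights $\mu(i,x)/\tau$. By (3.2),

$$\begin{aligned}
c\sum_iQ_i+\sum_xN(x)&\geqslant c\sum_id_i+\frac\gamma\tau\sum_{i,x}\mu(i,x)\,b(u_{i,\ell(i,x)})\\
&\geqslant\sum_i(cd_i+\gamma B_i)-\frac{2\gamma}\tau\sum_{i,x}\mu(i,x)\,\ell(i,x).
\end{aligned}\tag{A.4}$$

This holds for every outcome, so it does not matter how $\mu$ is correlated with the policy. By Lemma A.3, the subtracted term has expectation at most $2(1+\sqrt2)\gamma k$.

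(ii) *Finding the window.* Fix $X_j$ for $j\neq i$. All cells of a window give the same answers until a query is interior to it. Hence $u_{i\ell}$ depends only on the level-$\ell$ window of $X_i$.

Different windows of one level give different words. Indeed, by Lemma A.1 the word determines either the next query point, which is interior to the window, or the cell $X_i$ itself. Each window has probability at most $2^\ell h/n$, so Lemma A.2 gives

$$\Pr(B_i\leqslant z)\leqslant\sum_{\ell\geqslant0}\frac{2^\ell h}n\cdot\frac{2^{z-2\ell}}p=2^{z-z_0},\qquad z_0=\log\frac{np}{2h}.$$

Therefore $E(z_0-B_i)^+\leqslant\int_0^\infty2^{-s}\,ds=\log e$, and

$$EB_i\geqslant\log\frac nh-\log\frac1p-1-\log e. \tag{A.5}$$

(iii) *Finding the cell.* Keep the other objects fixed, and condition on the level-$0$ window $W$ of $X_i$. The last $d_i$ queries on line $i$ must distinguish $|W|$ equally likely cells, so their expected number is at least $\log|W|$. If the last window has $h'\leqslant h$ cells, then

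$$Ed_i\geqslant\log h-\frac{h'}n\log\frac h{h'}\geqslant\log h-1. \tag{A.6}$$

(iv) *Collecting the terms.* Since $n/m\leqslant h\leqslant2n/m$ and $\gamma\geqslant c$,

$$\gamma\log\frac nh+c\log h\geqslant M-(\gamma-c).$$

Substitute (A.5) and (A.6) in (A.4), and use $\gamma\log(1/p)=c+\tau$. The expected cost per line is at least

$$M-(c+\tau)-\gamma\bigl(2+\log e+2(1+\sqrt2)\bigr).$$

The coefficient of $\gamma$ is less than $9$, and $\gamma\leqslant c+\tau$. The expected total cost is therefore at least

$$kM-10k(c+\tau)=kM-10(n+ck).\qquad\square$$
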